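# A COMPUTATIONAL THRESHOLD FOR INTERACTIVE FIXED EFFECT MODELS WITH MATCHED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear regression with additive and $R\ge1$ interactive fixed effects in which each of $N$ students is observed with only $k$ of $T$ teachers. Both $R$ and $k\ge 2R+2$ are fixed and known. The effects are bounded but otherwise unrestricted. The regressors are bounded, independent across students, and non-degenerate within students. The errors are exogenous, sub-Gaussian and independent across students, and may be dependent within students. The slope can be estimated consistently, uniformly over all such models and matching patterns, if and only if $N/T\to\infty$. We construct a polynomial time estimator that is uniformly consistent if $N/T^{(R+1)/2}\to\infty$, with an extra factor $\sqrt{\log T}$ for even $R$. For $R\geq2$, if sparse learning parity with noise is hard over a sufficiently large prime field, no polynomial time estimator is uniformly consistent when $N\le T^{(R+1)/2-\epsilon}$.

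## 1. Introduction

Interactive fixed effects allow unobserved heterogeneity on both sides of a panel to be arbitrarily related to the regressors. The least squares estimator of Bai (2009) treats these effects as parameters and must solve a non-convex problem. Moon and Weidner (2016, 2026) replace its rank constraint by a nuclear norm penalty. Their 2016 paper analyzes balanced panels, but proposes to carry convex estimation over to unbalanced ones, with generalized value added models for students and teachers as an application.

In that application each student meets a handful of the many teachers, so the student's own effects cannot be estimated consistently. We ask when the regression slope can still be estimated, and whether a convex method, or any other polynomial time method, can do it.

Consider $N=T^a$ students, $T$ teachers, additive effects on both sides, $R\ge1$ interactive effects, and a fixed number $k\ge 2R+2$ of observations per student. Under the boundedness, independence and non-collinearity conditions of Assumption 1 we obtain the following.

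| Sample size | Uniformly consistent estimation of the slope |
|---|---|
| $a\le 1$ | impossible |
| $1<a<(R+1)/2$ | possible, but not in polynomial time under Assumption 6 |
| $a>(R+1)/2$ | possible in polynomial time, for every matching pattern |

Assumption 6 is the hardness of sparse learning parity with noise (LPN), a standard but unproved hypothesis, which we need over a sufficiently large fixed prime field. Only the computational lower bound uses it. With one interactive effect the middle range is empty. With two or more, the hypothesis implies that in this range neither the nuclear norm nor any other tractable relaxation is uniformly consistent.

**Earlier work.** Nuclear norm methods have been developed for missing data by Athey, Bayati, Doudchenko, Imbens, and Khosravi (2021), for weak factors by Armstrong, Weidner, and Zeleneev (2022), and for nonlinear panels by Zeleneev and Zhang (2025). Their consistency results let the number of observations per unit grow. The quasi-differencing estimators of Holtz-Eakin, Newey, and Rosen (1988) and Ahn, Lee, and Schmidt (2013) keep that number fixed, but they also keep $T$ fixed.

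For matched data, Jochmans and Weidner (2019) study additive effects. Bonhomme, Lamadon, and Manresa (2019) and Lei and Ross (2023) allow interactions by working with groups or cohorts, and Crippa (2026) allows one interaction parameter. Cao, Liang, and Valiant (2023) recover factors from two entries per row when sampling is independent of the loadings.

Hardt, Meka, Raghavendra, and Weitz (2014) and Chawin and Haviv (2025) prove worst-case hardness of matrix completion. This does not determine the sample size at which a slope becomes estimable. The closest result in spirit is that of Barak and Moitra (2016), who tie tensor completion to random parity equations. We know of no earlier computational threshold for consistency in linear panel regression.

The exponent $(R+1)/2$ comes from two facts proved here. Moment conditions that involve $R+1$ teachers at a time always suffice, even after convexification (Lemma 3). For suitable factors, conditional means given $R$ teachers at a time cannot distinguish the interactive effects from a slope (Lemma 7). Proofs are in the appendix.

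## 2. General Model

Student $i=1,\dots,N$ is observed with $k$ distinct teachers $t_{i1},\dots,t_{ik}\in\{1,\dots,T\}$. For those pairs,
$$Y_{it}=\beta'X_{it}+\alpha_i+\gamma_t+\lambda_i'f_t+e_{it},$$
where $\beta\in\mathbb R^K$ and $\lambda_i,f_t\in\mathbb R^R$. Stacking the $k$ observations of student $i$ gives
$$y_i=x_i\beta+\alpha_i\mathbf 1+\gamma_{(i)}+F_i\lambda_i+e_i. \tag{2.1}$$
Examples are

(i) test scores, with $\lambda_i'f_t$ a match effect between student and teacher;

(ii) wages in matched worker and firm data;

(iii) linear probability models for admission, with $t$ indexing colleges.

**Assumption 1.** *For a known constant $M\ge1$:*

(i) *The pattern $(t_{ig})$ is observed and non-random.*

(ii) *The matrices $x_1,\dots,x_N$ are independent, with entries bounded by $M$. Moreover, $\operatorname{Var}(a'x_id)\ge1/M$ for all unit vectors $d\in\mathbb R^K$ and $a\in\mathbb R^k$ with $a'\mathbf 1=0$.*

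(iii) *The norms of $\beta,\alpha_i,\gamma_t,\lambda_i,f_t$ are at most $M$. The effects may depend in any way on the pattern and the regressors.*

(iv) *Given the regressors and the effects, $e_1,\dots,e_N$ are independent, have mean zero, and satisfy $\mathbb E\exp(a'e_i)\le\exp(M^2|a|^2/2)$ for all $a$.*

Let $\mathcal P_{NT}$ be the class of all such models, over all patterns. Random patterns are covered by conditioning. Factors may be weak, and the matching graph need not be connected. As is usual in short panels, heteroskedasticity and dependence within a student are unrestricted.

Throughout, $R\ge1$, $k\ge2R+2$, $K$ and $M$ are fixed, and $T\ge2k$. The bound on $k$ is needed for identification. If $k\le2R+1$, choose $k\times R$ matrices $F,\tilde F$ such that $[\mathbf 1,F,\tilde F]$ has rank $k$, and give all students the same teachers. For small $b$ we can then write $x_ib=\alpha_i\mathbf 1+F\lambda_i-\tilde F\tilde\lambda_i$ with bounded effects, so the slopes $b$ and $0$ are observationally equivalent.

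We repeatedly use a consequence of Assumption 1(ii). There is $c_0>0$ such that
$$\mathbb E|a'x_id-z|\ge c_0|d|\qquad\text{for all }z\in\mathbb R,\ d\in\mathbb R^K\text{ and unit }a\perp\mathbf 1. \tag{2.2}$$
Indeed, if $|Z|\le C$ and $\tilde Z$ is an independent copy, then $\mathbb E|Z-z|\ge\frac12\mathbb E|Z-\tilde Z|\ge\operatorname{Var}(Z)/(2C)$.

Notation: $r:=R+1$, and $[k]=\{1,\dots,k\}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The $\varepsilon_i$ are independent uniform signs. Unless stated otherwise, positive constants $c,C$ depend only on $(R,k,K,M)$. Polynomial time means polynomial in $N+T$ with those four quantities fixed. Finally,
$$\Delta:=\begin{cases}T^{r/2}/N,& r\text{ even},\\ T^{r/2}\sqrt{\log T}/N,& r\text{ odd}.\end{cases}$$

## 3. Convex Estimation

The nuclear norm relaxes the matrix of interactive effects. We instead relax the weights that difference the student effects out of (2.1).

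### 3.1. Relaxing Functions of $r$ Teachers

**Lemma 2.** *Let $\Delta\le1$, and let $I\subset[k]$ have $r$ elements. For every pattern there is a symmetric convex set $\mathcal K_I\subset[-1,1]^N$, described by a semidefinite program of polynomial size, such that*

(i) *$\mathcal K_I$ contains $\big(\prod_{g\in I}\phi_g(t_{ig})\big)_{i\le N}$ for all functions $\phi_g$ with values in $[-1,1]$;*

(ii) *$\mathbb E\sup_{z\in\mathcal K_I}N^{-1}\sum_i\varepsilon_iz_i\le C\Delta^{1/4}$.*

For even $r$ this is the max-norm bound of Srebro and Shraibman (2005). For odd $r$ it adapts the refutation arguments of Abascal, Guruswami, and Kothari (2021) and Hsieh, Kothari, and Mohanty (2023). We give a proof because we need the convex set itself.

### 3.2. Local Moment Inequalities

Discard surplus observations, so that $k=2r$. Fix an integer $L\ge2$. Let $\mathcal A$ be an $L^{-2}$-net of the possible values of $(\gamma_t,f_t)$, and $\mathcal B$ an $L^{-2}$-net of the possible values of $\beta$. Both can be taken to have at most $CL^C$ points.

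Consider teacher values $(\gamma_g,f_g)\in\mathcal A$, $g\in[k]$, stacked as $(\gamma,F)$. For each $r$-subset $I$ of $[k]$ define a vector $v_I$ and a matrix $Q_I$, using only the teachers in $I$:

(a) If some unit vector $a\perp\mathbf 1$ supported on $I$ has $|F'a|\le1/L$, set $v_I=0$ and $Q_I=aa'$.

(b) Otherwise $a\mapsto F'a$ maps the $R$-dimensional space of vectors supported on $I$ and orthogonal to $\mathbf 1$ onto $\mathbb R^R$, with inverse bounded by $L$. Hence some $v_I$ supported on $I$ has $\mathbf 1'v_I=1$, $F'v_I=0$ and $|v_I|\le2ML$. Set $Q_I=0$.

In case (a), $Q_I$ approximately removes all student effects. In case (b), $v_I$ removes $\lambda_i$ and leaves $\alpha_i$.

Put $B_I=[v_I,Q_I]$ and $o_I=B_I'\gamma$. Place the $B_I$ side by side in a matrix $B$, and stack the $o_I$ in a vector $o$. We say that $\theta=(B,o)$ is *generated by* $(\gamma,F)$. Every such $\theta$ lies in the compact convex set $\Theta_0$ defined by the following conditions: $v_I$ is supported on $I$, $Q_I$ is supported on $I\times I$, all entries are bounded by $C_0L$ for a suitable constant $C_0$, and
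$$Q_I\succeq0,\qquad Q_I\mathbf 1=0,\qquad p_I:=\operatorname{Tr}Q_I\le1,\qquad \mathbf 1'v_I+p_I=1 .$$

A *test* is a vector $u=(c_I,d_I)_I$ with $c_I\in\mathbb R$ and $d_I\in\mathbb R^k$, so that $Bu=\sum_I(c_Iv_I+Q_Id_I)$. Its value at a residual $z\in\mathbb R^k$ is
$$\pi(\theta,u;z)=(Bu)'z-o'u-\operatorname{pen}(\theta,u),$$
$$\operatorname{pen}(\theta,u)=M\Big(\Big|\sum_Ic_I\Big|+\sum_Ip_I|c_I|+\frac1L\sum_Ip_I|d_I|\Big).$$
The value is affine in $\theta$ and concave in $u$.

**Lemma 3.** (i) *If $\theta$ is generated by $(\gamma,F)$ and $|\alpha|,|\lambda|\le M$, then $\pi(\theta,u;\alpha\mathbf 1+\gamma+F\lambda)\le0$ for every $u$.*

(ii) *For all $\theta^0,\theta^1\in\Theta_0$ there are a unit vector $a\perp\mathbf 1$ and tests $u^0,u^1$ such that, for $j=0,1$,*
$$B^ju^j=a,\qquad |c_I^j|\le C,\qquad |d^j_I|\le CL,\qquad \operatorname{pen}(\theta^j,u^j)\le C/L .$$

Part (ii) says that any two points of the relaxation share an instrument, even if no factors generate them.

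### 3.3. The Estimator

Let $\Theta$ be the set of arrays $(\theta_i)_{i\le N}\in\Theta_0^N$ such that, for every $I$, each entry of $(B_I,o_I)$, viewed as an $N$-vector across students, lies in $C_0L|\mathcal A|^r\,\mathcal K_I$. This convex set depends only on the pattern. It contains every array generated by teacher values in $\mathcal A$, because a function on $\mathcal A^I$ is a linear combination of $|\mathcal A|^r$ products of indicators. For an array of tests define
$$\Pi_b(\theta,u)=\frac1N\sum_{i=1}^N\pi(\theta_i,u_i;y_i-x_ib).$$

Take a maximal $L^{-2}$-separated set of points $\nu=(\nu^0,\nu^1)$ in $\Theta_0^2$. Let $\omega_\nu(\cdot)$ be proportional to $(2L^{-2}-|\cdot-\nu|)_+$, normalized so that $\sum_\nu\omega_\nu=1$. There are at most $CL^C$ of these functions, and each is $CL^2$-Lipschitz on $\Theta_0^2$. Let $(a_\nu,u_\nu^0,u_\nu^1)$ be given by Lemma 3(ii) at $\nu$, and let $o_\nu^j$ be the $o$-component of $\nu^j$. For two candidate slopes $b^0,b^1$ put
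$$\zeta_\nu(x)=a_\nu'x(b^1-b^0)-o_\nu^{0\prime}u_\nu^0+o_\nu^{1\prime}u_\nu^1 .$$
The *response* to $(\theta^0,\theta^1)\in\Theta^2$ is the pair of test arrays
$$u_i^j=(-1)^j\sum_\nu\omega_\nu(\theta^0_i,\theta_i^1)\operatorname{sgn}[\zeta_\nu(x_i)]\,u_\nu^j,\qquad j=0,1. \tag{3.1}$$

For each pair $(b^0,b^1)\in\mathcal B^2$ do the following:

(1) Run $L^6$ steps of projected online gradient descent on $\Theta^2$. The loss at each step is the affine function $(\theta^0,\theta^1)\mapsto\Pi_{b^0}(\theta^0,u^0)+\Pi_{b^1}(\theta^1,u^1)$, where $(u^0,u^1)$ is the response to the current iterate. The step size is given in Appendix C.

(2) Let $(\bar u^0,\bar u^1)$ be the average response. Give $b^j$ the score $\min_{\theta\in\Theta}\Pi_{b^j}(\theta,\bar u^j)$.

Let $S(b)$ be the largest score that $b$ receives, and define
$$\widehat\beta\in\operatorname*{argmin}_{b\in\mathcal B}S(b).$$
The true slope never receives a large score. In a comparison of two distant slopes, at least one of them does.

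## 4. Asymptotic Results

### 4.1. Estimation without a Limit on Computation

**Theorem 4.** (i) *If $N\ge2T$, there is an estimator $\tilde\beta$ with*
$$\sup_{\mathcal P_{NT}}\mathbb E|\tilde\beta-\beta|\le C\sqrt{T\log(N/T)/N}.$$

(ii) *Every estimator $\tilde\beta$ satisfies*
$$\sup_{\mathcal P_{NT}}\mathbb P\Big(|\tilde\beta-\beta|\ge c\min\{1,\sqrt{T/N}\}\Big)\ge\frac14.$$

Thus uniform consistency is possible exactly when $N/T\to\infty$, whatever the value of $R$. The estimator in part (i) searches over exponentially many configurations of teacher effects.

### 4.2. The Convex Estimator

**Theorem 5.** *There is $\kappa=\kappa(R,K)>0$ such that, if $\Delta\le1$ and $L=\max\{2,\lfloor\Delta^{-\kappa}\rfloor\}$, then $\widehat\beta$ is computable in polynomial time and*
$$\sup_{\mathcal P_{NT}}\mathbb E|\widehat\beta-\beta|\le C\Delta^\kappa .$$

For $R=1$ we have $\Delta=T/N$. In that case $\widehat\beta$ is uniformly consistent whenever any estimator is.

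### 4.3. A Lower Bound for All Polynomial Time Estimators

Let $q$ be a prime. An LPN sample is a pair $(a,z)$, where $a$ is uniform among the vectors in $\mathbb F_q^n$ with exactly $r$ nonzero entries. In the *null* case $z$ is uniform on $\mathbb F_q$ and independent of $a$. In the *planted* case a secret $s\in\mathbb F_q^n$ is drawn uniformly once. Each sample then has $z=a's$ with probability $\eta$, and an independent uniform $z$ otherwise.

**Assumption 6** (Sparse LPN for $(r,q)$)**.** *For some rational $\eta\in(0,1)$ and every $\epsilon>0$, no randomized polynomial time algorithm given $n^{r/2-\epsilon}$ samples distinguishes the two cases with both error probabilities tending to zero.*

Hypotheses of this kind, for $r\ge3$, go back to Feige (2002) and Alekhnovich (2003). Versions over larger fields are used in cryptography (Dao, Ishai, Jain, and Lin 2023). Bangachev, Bresler, Tiegel, and Vaikuntanathan (2024) review the evidence and prove lower bounds against low-degree tests for general moduli.

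To use the assumption we need interactive effects that equal the regressor, up to parities of at least $r$ teachers.

**Lemma 7.** *There is $q_0=q_0(R,k)\ge3$ such that the following holds for every prime $q\ge q_0$. Let $\mathcal T$ be the set of pairs $\tau=(a,c)\in\mathbb F_q^k\times\mathbb F_q$ in which $a$ has $r$ or $r+1$ nonzero entries. There are rational-valued functions $\phi_g,\alpha,\lambda,d_{\tau g}$, with $\phi_g(s_g)\in\mathbb R^R$ and $|\phi_g|\le1$, such that for all $x\in\{\pm1\}^k$, $s\in\mathbb F_q^k$ and $g\in[k]$,*
$$\alpha(x,s)+\lambda(x,s)'\phi_g(s_g)=x_g+\sum_{\tau=(a,c)\in\mathcal T}d_{\tau g}(x)\Big(\mathbb I\{a's=c\}-\frac1q\Big). \tag{4.1}$$

Here $s_g$ is the hidden type of the student's $g$-th teacher. If the types are uniform, the left side has conditional mean $x_g$ given any $R$ of them. Hiding a signal from low-order marginals is familiar from planted constraint satisfaction (Feldman, Perkins, and Vempala 2015). The new point is that this can be done with exactly $R$ factors, and up to exactly the order that Lemma 3 leaves open.

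**Theorem 8.** *Let $R\ge2$, and let Assumption 6 hold for $(R+1,q)$ with some prime $q\ge q_0$. Let $\epsilon>0$, and let $N=N_T\to\infty$ be computable in polynomial time, with $N\le T^{(R+1)/2-\epsilon}$. Then there is $\delta>0$ such that every randomized polynomial time estimator $\tilde\beta$ satisfies*
$$\limsup_{T\to\infty}\ \sup_{\mathcal P_{NT}}\mathbb P\big(|\tilde\beta-\beta|\ge\delta/2\big)>0 .$$
*If the supremum is restricted to models with i.i.d. standard normal errors $e_{it}$, the same conclusion holds with $\delta$ replaced by $\delta_N=N^{-1/4}/\log N$.*

Theorems 4, 5 and 8 give the table in Section 1. The hard pattern is simple: teachers belong to $k$ grades, and each student draws one teacher per grade uniformly at random. The loadings, however, depend on the teachers drawn and on the regressors, as the fixed effect approach permits. The theorem covers nuclear norm estimators with any polynomial time choice of penalty, followed by any polynomial number of least squares iterations.

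## 5. Extensions and Limitations

The inconsistency in Theorem 8 uses errors that are dependent within students. For i.i.d. normal errors we obtain only a gap in rates. If $R\ge4$ and $N=T^a$ with $2<a<(R+1)/2$, the error in Theorem 4(i) is polynomially smaller than $\delta_N$. We do not determine the consistency threshold for i.i.d. errors.

For the model with $R\ge3$ factors and no additive effects, Theorem 5 still applies. Theorem 8 applies with $R-1$ in place of $R$, since its construction has $\gamma_t=0$, and $\alpha_i$ is the loading on a constant factor. Under Assumption 6 for $(R,q)$ with $q$ large, the threshold exponent in that model therefore lies between $R/2$ and $(R+1)/2$.

The exponent $\kappa$ is not optimized, and the running time of $\widehat\beta$ is a polynomial of high degree. The estimator locates the threshold and is not proposed as a practical algorithm.

## Appendix A. Proof of Lemma 2

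By convexity and multilinearity it suffices to verify (i) for functions with values $\pm1$. Let $\mathcal H$ be the set of matrices, of the size required, of the form $H=UV'$ where $U$ and $V$ have unit rows. These are the off-diagonal blocks of correlation matrices. The set is symmetric and convex, and contains all rank one sign matrices.

Suppose each of at most $N$ students is assigned a cell of an $n_1\times n_2$ matrix. By Grothendieck's inequality, the maximum of a linear function over $\mathcal H$ is at most a constant times its maximum over rank one sign matrices. There are at most $2^{n_1+n_2}$ of those, so
$$\mathbb E\sup_{H\in\mathcal H}\sum_i\varepsilon_iH_{{\rm cell}(i)}\le C\sqrt{N(n_1+n_2)}. \tag{A.1}$$

*Even $r=2m$.* Write the teachers of $i$ in positions $I$ as $(a_i,b_i)\in[T]^m\times[T]^m$. Require $z_i=H_{a_ib_i}$ for some $H\in\mathcal H$. Then (i) is clear, and (A.1) gives (ii).

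*Odd $r=2m+1$.* Write the teachers as $(t_i,a_i,b_i)\in[T]\times[T]^m\times[T]^m$. Set $D=\Delta^{-1/2}$ and $\ell=\lceil\Delta^{1/2}N/T\rceil$. Since $T/N\le\Delta$, we have $\ell\ge\Delta^{-1/2}$ and $T\ell/N\le2\Delta^{1/2}$.

First take the students whose pair $(t_i,a_i)$ is shared by at least $D$ students. Treat them as in the even case, with rows indexed by the at most $N/D$ such pairs and columns by $b_i$. Do the same for the remaining students whose pair $(t_i,b_i)$ is shared by at least $D$ students. By (A.1), these two groups contribute at most $C(D^{-1}+T^m/N)^{1/2}\le C\Delta^{1/4}$ to (ii).

Divide the other students into buckets of exactly $\ell$ students with a common $t_i$. At most $T\ell$ students are left over. For them require only $|z_i|\le1$, which contributes at most $2\Delta^{1/2}$. Within each bucket require
$$Z\succeq zz',\qquad Z_{ii}=1,\qquad Z_{ij}=H_{(a_i,b_j),(a_j,b_i)}\quad(i\ne j),$$
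with a single $H\in\mathcal H$ for all buckets. If $z_i=\chi(t_i)\phi(a_i)\psi(b_i)$ with sign functions $\chi,\phi,\psi$, these constraints hold for $Z=zz'$ and $H_{(a,b),(\tilde a,\tilde b)}=\phi(a)\psi(b)\phi(\tilde a)\psi(\tilde b)$. This proves (i).

Let $E_{ij}$ be the matrix with a single one in cell $((a_i,b_j),(a_j,b_i))$. Let $G=\sum\varepsilon_i\varepsilon_jE_{ij}$, summed over ordered pairs $i\neq j$ in a common bucket. Cauchy–Schwarz across buckets gives
$$\Big(\sum_{i\text{ in a bucket}}\varepsilon_iz_i\Big)^2\le\frac N\ell\big[N+\operatorname{Tr}(G'H)\big]. \tag{A.2}$$

Put $\bar d=N\ell/T^{2m}$. Let $D_1$ be the diagonal matrix whose entry for a row is $\bar d$ plus the number of ordered pairs placed in that row. Define $D_2$ likewise for columns. Both have trace at most $2N\ell$, so
$$\|D_1^{1/2}HD_2^{1/2}\|_*\le\|D_1^{1/2}U\|_{\rm F}\|D_2^{1/2}V\|_{\rm F}\le2N\ell.$$
Hence $\operatorname{Tr}(G'H)\le2N\ell\|\tilde G\|_2$, where $\tilde G=D_1^{-1/2}GD_2^{-1/2}$.

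By decoupling, $\mathbb E\|\tilde G\|_2\le4\mathbb E\|\sum_i\varepsilon_i\tilde G_i\|_2$. Here $G_i=\sum_j\tilde\varepsilon_jE_{ij}$ uses independent signs $\tilde\varepsilon_j$, and $\tilde G_i$ is normalized as before. Each row and each column of $G_i$ receives at most $D$ terms. By Cauchy–Schwarz, $G_iG_i'$ is therefore dominated by $D$ times the diagonal matrix of row counts of $G_i$. It follows that $\sum_i\tilde G_i\tilde G_i'\preceq(D/\bar d)\,\mathbb I$, and similarly for $\sum_i\tilde G_i'\tilde G_i$.

The matrix Khintchine inequality (Tropp 2015, Theorem 4.1.1) states that $\mathbb E\|\sum_i\varepsilon_iA_i\|_2\le\sqrt{2v\log(n_1+n_2)}$ for $n_1\times n_2$ matrices, where $v=\max\{\|\sum A_iA_i'\|_2,\|\sum A_i'A_i\|_2\}$. Thus
$$\mathbb E\|\tilde G\|_2\le C\Big(\frac{DT^{2m}\log T}{N\ell}\Big)^{1/2}\le C\Delta^{1/2}.$$
By (A.2), the buckets contribute at most $\ell^{-1/2}+C\Delta^{1/4}\le C\Delta^{1/4}$. ∎

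## Appendix B. Proof of Lemma 3

(i) Since $o=B'\gamma$ and $F'v_I=0$,
$$(Bu)'(\alpha\mathbf 1+\gamma+F\lambda)-o'u=\alpha\sum_Ic_I(1-p_I)+\sum_Id_I'Q_IF\lambda .$$
Because $|Q_IF\lambda|\le Mp_I/L$, the right side is at most $\operatorname{pen}(\theta,u)$.

(ii) Fix $\theta\in\Theta_0$. For each $I$ choose a unit vector $a_I$ supported on $I$, as follows. If $p_I<1/L$, take $a_I=v_I/|v_I|$. In this case $\mathbf 1'v_I\ge1/2$, so $|v_I|\ge1/(2\sqrt r)$. Otherwise take a leading eigenvector of $Q_I$, with eigenvalue $\mu_I\ge p_I/r$.

The vectors $a_I$ span a space of dimension at least $r+1$. If not, their orthogonal complement in $\mathbb R^{2r}$ has dimension at least $r$. It then projects onto all of $\mathbb R^I$ for some $r$-subset $I$, which forces $a_I=0$.

The families of unit vectors with these supports form a compact set. Hence the $(r+1)$-th singular value of the matrix with columns $a_I$ is bounded below by a positive constant depending only on $r$. There is therefore an $(r+1)$-dimensional subspace $V(\theta)$ in which every unit vector equals $\sum_Iz_Ia_I$ for some $z$ with $|z|\le C$.

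The intersection $V(\theta^0)\cap V(\theta^1)$ has dimension at least two, so it contains a unit vector $a\perp\mathbf 1$. For either $\theta^j$, write $a=\sum_Iz_Ia_I$ and set
$$(c_I,d_I)=\begin{cases}(z_I/|v_I|,\ 0),&p_I<1/L,\\ (0,\ z_Ia_I/\mu_I),&p_I\ge1/L.\end{cases}$$
Then $Bu=a$, $|c_I|\le C$, $|d_I|\le CL$, $p_I|c_I|\le C/L$ and $p_I|d_I|\le C$. Finally, $0=\mathbf 1'a=\sum_Ic_I(1-p_I)$ gives $|\sum_Ic_I|\le C/L$. ∎

## Appendix C. Proofs of Theorems 4 and 5

**Proof of Theorem 4(i).** Let $\mathcal N$ consist of the triples $\vartheta=(b,\gamma,f)$ in which $b$ and each $(\gamma_t,f_t)$ lie in nets of mesh $\sqrt{T/N}$. Then $\log|\mathcal N|\le CT\log(N/T)$.

For each unordered pair $\vartheta,\tilde\vartheta$ choose unit vectors $a_i$ orthogonal to $\mathbf 1$ and to the columns of $F_i$ and $\tilde F_i$. This is possible because $k\ge2R+2$. Define
$$\zeta_i=a_i'[x_i(\tilde b-b)+\tilde\gamma_{(i)}-\gamma_{(i)}],\qquad G(\vartheta,\tilde\vartheta)=\frac1N\sum_i\operatorname{sgn}(\zeta_i)\,a_i'(y_i-x_ib-\gamma_{(i)}).$$
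Then $G(\vartheta,\tilde\vartheta)+G(\tilde\vartheta,\vartheta)=N^{-1}\sum_i|\zeta_i|$. Let $\tilde\beta$ be the slope of a minimizer of $\max_{\tilde\vartheta}G(\vartheta,\tilde\vartheta)$.

Let $Z$ be the maximum over pairs of
$$\Big|\frac1N\sum_i(|\zeta_i|-\mathbb E|\zeta_i|)\Big|+\Big|\frac1N\sum_i\operatorname{sgn}(\zeta_i)a_i'e_i\Big|.$$
The sub-Gaussian maximal inequality gives $\mathbb EZ\le C\sqrt{\log|\mathcal N|/N}$. At the net point $\vartheta^*$ nearest the truth, $\max_{\tilde\vartheta}G(\vartheta^*,\tilde\vartheta)\le C\sqrt{T/N}+Z$. The minimizer satisfies the same bound. Comparing it with $\vartheta^*$ and using (2.2) gives $c_0|\tilde\beta-b^*|\le C\sqrt{T/N}+3Z$. ∎

**Proof of Theorem 4(ii).** Form $k$ blocks of $n=2\lfloor T/(2k)\rfloor$ teachers, and draw $t_{ig}$ uniformly from block $g$. All regressors are independent uniform signs. For one student, let $x\in\{\pm1\}^k$ be the first regressor. Put $y=k^{-1/2}\tilde y$, where $\tilde y\in\{\pm1\}^k$ has probability $2^{-k}(1+m'\tilde y)$ and hence mean $m$. Let $\delta\le1/(2k^2)$.

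Under $P_0$ take $m=\delta x$, so that $\beta_1=\delta/\sqrt k$ and there are no effects. Under $P_\sigma$, teacher $t$ has a sign $\sigma_t$, and $m_g=\delta\sigma_{t_{ig}}\sum_h\sigma_{t_{ih}}x_h$. This is a one factor model with $\beta=0$. Given the pattern, both models belong to $\mathcal P_{NT}$.

Draw the signs independently on the first half of each block, and use their negatives on the second half. The likelihood ratio for one student is
$$\Lambda_\sigma=1+\delta\sum_{g\ne h}\sigma_{t_{ig}}\sigma_{t_{ih}}\frac{\tilde y_gx_h}{1+\delta x'\tilde y}.$$
The signs sum to zero in each block. So in $\mathbb E_0\Lambda_\sigma\Lambda_{\tilde\sigma}-1$, only products of terms with the same pair $\{g,h\}$ survive. Therefore $\mathbb E_0\Lambda_\sigma\Lambda_{\tilde\sigma}\le1+C\delta^2\sum_g\rho_g^2$, where $\rho_g$ is the average of $\sigma_t\tilde\sigma_t$ over block $g$.

For independent $\sigma,\tilde\sigma$, the $\rho_g$ are independent averages of $n/2$ uniform signs. The chi-square divergence of the mixture from $P_0$ thus satisfies
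$$1+\chi^2\le\mathbb E\exp\Big(CN\delta^2\sum_g\rho_g^2\Big)\le(1-4CN\delta^2/n)^{-k/2}\le2$$
when $\delta$ is a small multiple of $\min\{1,\sqrt{T/N}\}$. The total variation distance is then at most $1/2$, which proves the claim. ∎

**Proof of Theorem 5.** Let $b^*\in\mathcal B$ be nearest to $\beta$. Let $\theta^*=(B_i^*,o_i^*)_i\in\Theta$ be generated by the true teacher effects rounded to $\mathcal A$. Put $\bar y=1+(N^{-1}\sum_i|y_i|^2)^{1/2}$, so that $\mathbb E\bar y\le C$.

*Step 1: a uniform bound on the noise.* For each $(b^0,b^1,\nu)$ consider the three arrays
$$\xi_i=|\zeta_\nu(x_i)|-\mathbb E|\zeta_\nu(x_i)|,\qquad \xi_i=\operatorname{sgn}[\zeta_\nu(x_i)]\,e_i'B_i^*u_\nu^j\quad(j=0,1).$$
Each has independent centered entries with variance at most $CL^2$. For the last two this holds conditionally on the regressors and effects. Let $Z$ be the sum, over all these at most $CL^C$ arrays, of
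$$\sup_{(\theta^0,\theta^1)\in\Theta^2}\Big|\frac1N\sum_i\xi_i\,\omega_\nu(\theta^0_i,\theta_i^1)\Big|. \tag{C.1}$$

The vector contraction inequality of Maurer (2016) states that, for a $\Lambda$-Lipschitz function $\omega$ and any set of arrays $(w_i)$ of vectors,
$$\mathbb E\sup\sum_i\varepsilon_i\omega(w_i)\le\sqrt2\,\Lambda\,\mathbb E\sup\sum_{i,l}\varepsilon_{il}w_{il}.$$
Apply Lemma 2 to each of the boundedly many coordinates $l$. This shows that (C.1), with $\varepsilon_i$ in place of $\xi_i$, has expectation at most $CL^C\Delta^{1/4}$. The absolute value costs only a factor two and a term $N^{-1/2}\le\Delta^{1/4}$.

For the actual $\xi_i$, symmetrize and split at $|\xi_i|=\Delta^{-1/8}$. The large values contribute at most $CL^2\Delta^{1/8}$ by the variance bound. The small values contribute at most $\Delta^{-1/8}CL^C\Delta^{1/4}$ by the contraction principle. Hence
$$\mathbb EZ\le CL^{C_1}\Delta^{1/8}, \tag{C.2}$$
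where $C_1$ depends only on the dimensions of the nets, and so only on $R$ and $K$.

*Step 2: the true slope has a small score.* We have
$$y_i-x_ib^*=\alpha_i\mathbf 1+\gamma^*_{(i)}+F_i^*\lambda_i+e_i+O(L^{-2}).$$
Every average response satisfies $|B_i^*\bar u_i|\le CL$. Lemma 3(i) therefore gives
$$\Pi_{b^*}(\theta^*,\bar u)\le\frac1N\sum_ie_i'B_i^*\bar u_i+\frac CL .$$
By (3.1), the first term is at most $Z$ for each response, and so also for their average. Thus $S(b^*)\le Z+C/L$.

*Step 3: two distant slopes cannot both have small scores.* Write $s=\operatorname{sgn}\zeta_\nu(x)$. By Lemma 3(ii), the outcome $y$ cancels in
$$\pi(\nu^0,su_\nu^0;y-xb^0)+\pi(\nu^1,-su_\nu^1;y-xb^1)\ge|\zeta_\nu(x)|-C/L .$$
Moving $\nu$ by at most $2L^{-2}$, with the tests held fixed, changes the left side by at most $C(1+|y|)/L$. Since $\pi$ is concave in $u$, the loss of any point of $\Theta^2$ against its own response is at least
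$$\frac1N\sum_i\sum_\nu\omega_\nu(\theta_i^0,\theta_i^1)|\zeta_\nu(x_i)|-\frac{C\bar y}L\ \ge\ c_0|b^1-b^0|-Z-\frac{C\bar y}L, \tag{C.3}$$
where we used (2.2).

Consider $n$ steps of projected online gradient descent on a convex set of diameter at most $D$, with gradients bounded by $G$ and step size $D/(G\sqrt n)$. The average loss exceeds that of the best fixed point by at most $DG/\sqrt n$ (Zinkevich 2003). In the norm $(N^{-1}\sum_i|\theta_i|^2)^{1/2}$ we can take $D=CL$ and $G=CL\bar y$. With $n=L^6$ the excess is at most $C\bar y/L$. By (C.3) and concavity in $u$,
$$S(b^0)+S(b^1)\ge c_0|b^1-b^0|-Z-C\bar y/L .$$

*Step 4: conclusion.* Apply this to $(b^*,\widehat\beta)$, and use $S(\widehat\beta)\le S(b^*)$, Step 2 and (C.2). We obtain
$$\mathbb E|\widehat\beta-\beta|\le C/L+CL^{C_1}\Delta^{1/8}.$$
Choose $\kappa=1/[8(C_1+1)]$.

Since $L\le\max\{2,N^\kappa\}$, the nets and the number of iterations have polynomial size. Each projection and each score is a semidefinite program of polynomial size with a bounded feasible set. A strictly feasible point is obtained by setting all $\theta_i$ equal to a fixed relative interior point of $\Theta_0$. The programs can therefore be solved to any inverse polynomial accuracy in polynomial time. Such numerical errors, and rounding of the data, are absorbed in the terms of order $1/L$. ∎

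## Appendix D. Proof of Lemma 7

### D.1. Choice of the Factors

Define recursively
$$D_g=\max\Big\{2,\prod_{h<g}n_h\Big\},\qquad n_g=1+\binom{D_g+R}{R},$$
and let $q_0=\max_gn_g$. For $q\ge q_0$ we choose independent random vectors $f_1,\dots,f_k$. The vector $f_g$ is supported on a set $\mathcal F_g\subset\mathbb Q^R$ of $n_g$ points, with probabilities that are multiples of $1/q$. We require that

(a) $\mathbb Ef_g=0$;

(b) any $R$ vectors taken from distinct sets $\mathcal F_g$ are linearly independent;

(c) no nonzero polynomial of degree at most $D_g$ vanishes on $\mathcal F_g$.

To achieve this, give mass $1/q$ to each of $n_g-1$ freely chosen points. Place the remaining mass at the point that makes the mean zero. Conditions (b) and (c), and distinctness of the points, fail only on finitely many proper algebraic subsets of the free coordinates. A rational choice therefore exists, and we rescale it so that $|f_g|\le1$. We can write $f_g=\phi_g(s_g)$ with $s_g$ uniform on $\mathbb F_q$.

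Put $w_g=(1,f_g')'$. Let $\mathbb E_g$ integrate out $f_g$, and let $P_J=\prod_{g\in J}(1-\mathbb E_g)$. A function is *centered in $J$* if it is annihilated by $\mathbb E_g$ for every $g\in J$. We write $J-g$ for $J\setminus\{g\}$ and $f_J=(f_g)_{g\in J}$.

### D.2. An Injectivity Lemma

**Lemma 9.** *Let $J\subset[k]$, and let $p:\mathbb C^r\to V$ be a linear surjection with $\dim V>|J|$. Suppose the vectors $p(w_g)$, $g\in J$, are linearly independent for every value of $f_J$. Let $a_g$ range over the complex functions of $f_J$ that are centered in $J-g$. Then*
$$\Phi_{J,p}:(a_g)_{g\in J}\mapsto P_J\sum_{g\in J}a_g\,p(w_g)$$
*is injective.*

*Proof.* We use induction on $|J|$, for all $p$ at once. The case $J=\emptyset$ is trivial. Let $g=\max J$ and $I=J-g$. Let $E$ be the space of complex functions of $f_I$ centered in $I$, with $E=\mathbb C$ if $I=\emptyset$. Then $\dim E\le D_g$. Let $U\subset E\otimes V$ be the image of $\Phi_{I,p}$, a map that is injective by induction.

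Let $Z\subset V$ be the union, over the finitely many values of $f_I$, of the subspaces $\operatorname{span}\{p(w_h):h\in I\}$. Each has codimension at least two. For $v\in V$ define
$$\Psi_v:E\to(E\otimes V)/U,\qquad a\mapsto a\otimes v+U.$$
If $v\notin Z$, then $\Psi_v$ is injective. Indeed, suppose $a\otimes v=\Phi_{I,p}((a_h)_h)$, and reduce modulo $v$. The induction hypothesis applies to $p$ followed by the quotient map $V\to V/\mathbb Cv$. It gives $a_h=0$ for all $h$, and hence $a=0$.

Next we show that a class $W$ lying in the image of $\Psi_v$ for every $v\notin Z$ must be zero. The unique solution $a(v)$ of $\Psi_va(v)=W$ is holomorphic on $V\setminus Z$, by Cramer's rule. Holomorphic functions extend across analytic sets of codimension at least two, so $a(\cdot)$ is bounded near the origin. But $a(tv)=a(v)/t$ for $t\neq0$. Thus $a(\cdot)=0$ and $W=0$.

Consequently, if $W\neq0$, some minor of order $\dim E+1$ of the matrix $[\Psi_v,W]$ is a nonzero polynomial in $v$. It is homogeneous of degree $\dim E$, and it vanishes whenever $W$ is in the image of $\Psi_v$. Since $p$ is onto, substituting $v=p((1,f')')$ gives a nonzero polynomial in $f$ of degree at most $D_g$. By (c), applied to real and imaginary parts, it does not vanish on all of $\mathcal F_g$. So only $W=0$ lies in the image of $\Psi_{p(w_g)}$ for every $f_g\in\mathcal F_g$.

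Now suppose $\Phi_{J,p}((a_h)_{h\in J})=0$. Regard each $a_h$ as a function of $f_I$ indexed by $f_g$. The hypothesis says that
$$a_g(f_g)\otimes p(w_g)+\Phi_{I,p}\big((a_h(f_g))_{h\in I}\big)$$
does not depend on $f_g$. Its class modulo $U$ lies in the image of every $\Psi_{p(w_g)}$, and is therefore zero. Since $p(w_g)\notin Z$, we get $a_g=0$. Injectivity of $\Phi_{I,p}$ then shows that each $a_h$, $h\in I$, does not depend on $f_g$. Being centered in $g$, it is zero. ∎

Take $p$ to be the identity and $|J|\le R$, and pass to adjoints. This gives:

(S) Given real functions $h_g$ of $f_J$ centered in $J-g$, one for each $g\in J$, there is an $\mathbb R^r$-valued function $\mu$ of $f_J$, centered in $J$, with $w_g'\mu=h_g$ for all $g\in J$.

### D.3. Construction of the Student Effects

Fix $x$. We construct $(\alpha,\lambda')'=\sum_J\mu^J$, where $\mu^J=(\alpha^J,\lambda^{J\prime})'$ depends on $f_J$ and is centered in $J$. We set $\mu^J=0$ for $J=\emptyset$ and for $|J|>r$. Then
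$$\alpha+\lambda'f_g=\sum_{J\ni g}H_g^J,\qquad H_g^J:=w_g'(\mu^J+\mu^{J-g}),$$
and $H_g^J$ is always centered in $J-g$.

*Sets with $|J|\le R$.* Use (S) in order of increasing $|J|$ to arrange that $H_g^{\{g\}}=x_g$, and that $H_g^J=0$ for $2\le|J|\le R$.

*An adjustment for $|I|=R$.* Let $\det_I$ be the determinant of $(f_h)_{h\in I}$. Without changing the equations just imposed, we can also arrange that
$$\mathbb E[\alpha^I\textstyle\det_I]=0. \tag{D.1}$$
Define $n_I\in\mathbb R^r$ by $n_I'w=\det[w,(w_h)_{h\in I}]$. This vector is orthogonal to each $w_h$, $h\in I$, is affine in each $f_h$, and has first entry $\det_I$.

Let $\psi$ be the orthogonal projection of $\det_I^2$ onto the tensor product, over $h\in I$, of the orthogonal complements of the affine functions of $f_h$. The polynomial $\det_I^2$ is a nonzero element of the tensor product of the spaces of quadratic forms in $f_h$. By (c), the projection is injective on each of these spaces, so $\psi\neq0$.

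The function $\psi n_I$ is centered in $I$ and orthogonal to each $w_h$, $h\in I$. Its first entry has inner product $\mathbb E[\psi\det_I^2]=\mathbb E\psi^2>0$ with $\det_I$. Adding a suitable multiple of $\psi n_I$ to $\mu^I$ gives (D.1).

*Sets with $|J|=r$.* Set $\alpha^J=0$. We seek $\lambda^J$, centered in $J$, with
$$\mathbb E_g[f_g'\lambda^J]=-\alpha^{J-g}\qquad\text{for all }g\in J. \tag{D.2}$$
By (a), the adjoint of this linear system sends a family $(A_g)_{g\in J}$, where $A_g$ is a function of $f_{J-g}$ centered in $J-g$, to $\sum_gA_gf_g$.

Suppose that sum vanishes. By (b) and Cramer's rule, $A_g=\pm\rho\det_{J-g}$, with fixed signs and a common function $\rho$. The determinants never vanish, so $\rho$ does not depend on $f_g$ for any $g$, and is constant. By (D.1), the right side of (D.2) is therefore orthogonal to the kernel of the adjoint. Hence (D.2) has a solution.

For $|J|=r$, (a) and (D.2) give $\mathbb E_gH_g^J=0$. For $|J|=r+1$ we have $H_g^J=f_g'\lambda^{J-g}$, and again $\mathbb E_gH_g^J=0$. So $\alpha+\lambda'f_g-x_g$ is a sum of functions of $s_J$, centered in $J$, with $|J|\in\{r,r+1\}$.

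Such a function is a combination of characters of $\mathbb F_q^k$ whose frequency $a$ has support exactly $J$. Each of those characters is a combination of the functions $\mathbb I\{a's=c\}-1/q$. Taking real parts gives (4.1). Given the $\phi_g$, (4.1) is a solvable linear system with rational coefficients, so it has a rational solution. ∎

## Appendix E. Proof of Theorem 8

Constants may now also depend on $q$ and $\eta$. We may assume $\epsilon<1/2$. Take an LPN instance with $n$ variables and $m=\lfloor n^{r/2-\epsilon/3}\rfloor$ samples. Form $k$ main blocks and $r$ auxiliary blocks, each containing $\lfloor n/(k+r)\rfloor$ variables. The $T$ variables in the main blocks are the teachers.

*Step 1: equations of the required form.* Fix $a\in\mathbb F_q^k$ with $r$ or $r+1$ nonzero entries, and let $\eta_a=\eta$ or $\eta^2$ respectively. An *$a$-equation* consists of independent uniform teachers $t_g$ from the main blocks, together with a label $z$. In the planted case, $z=\sum_ga_gs_{t_g}$ with probability $\eta_a$ and is uniform otherwise. In the null case $z$ is uniform.

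We produce $N$ such equations for every $a$, independent given $s$, up to an error $o(1)$ in total variation. Give each $a$ two disjoint batches of samples, with independent Poisson sizes whose means are small multiples of $m$. Teachers outside the support of $a$ are always drawn afresh.

If $a$ has $r$ nonzero entries, keep the samples that have one variable in each block of its support, with the coefficients of $a$. A constant fraction is kept, and $N=o(m)$.

If $a$ has $r+1$ nonzero entries, we add pairs of samples, as in Blum, Kalai, and Wasserman (2003). Let $j=\lfloor r/2\rfloor$. Write $a=a^++a^-$, where $a^+$ and $a^-$ have $j+1$ nonzero entries each. For odd $r$ their supports are disjoint. For even $r$ they share one position $g_0$, which is possible because $q\ge3$.

Fix $r-j-1$ auxiliary blocks. From the two batches keep, respectively, the samples with coefficients $a^\pm$ on the main blocks and $\pm1$ on those auxiliary blocks, with one variable per block used. The *key* of a kept sample is its list of auxiliary variables, together with its variable in block $g_0$ if $r$ is even. A key has $j$ entries. The numbers of samples of each sign and key are independent Poisson variables with means of order $m/n^j$.

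Pair samples with opposite signs and equal keys, using each sample at most once, and add them. The auxiliary variables cancel. The pairing looks only at the keys, so all other variables and the label noise keep their independent laws. In the planted case the summed label is correct with probability $\eta^2$ and uniform otherwise. It remains to count the pairs.

- For odd $r$, the Poisson means diverge. The number of pairs is of order $m$ with probability tending to one.
- For even $r$, we have $j\ge2$, and each key yields a pair with probability of order $n^{-2\epsilon/3}$. By Chernoff's bound, with probability tending to one every teacher in block $g_0$ occurs in at least $cn^{j-1-2\epsilon/3}$ pairs. Draw $N$ independent uniform teachers from that block, and assign to each an unused pair containing it. With probability tending to one no teacher is drawn more than $Cn^{j-1-\epsilon}$ times, so the supply suffices.

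*Step 2: the panel.* Draw all regressors as independent uniform signs, and let $x_i\in\{\pm1\}^k$ now denote the first regressor. Draw $\tau_i=(a,c)$ uniformly from $\mathcal T$. Give student $i$ the teachers and the label $z_i$ of the $i$-th $a$-equation. With $d_\tau=(d_{\tau g})_{g\in[k]}$, set
$$\xi_i=x_i+\frac{|\mathcal T|}{\eta_a}\Big(\mathbb I\{z_i=c\}-\frac1q\Big)d_{\tau_i}(x_i),\qquad y_i=\delta\xi_i .$$

Condition on $s$, the pattern and the regressors. The $\xi_i$ are then independent and bounded. Each $\tau_i$ is still uniform, because the law of the teachers does not depend on it. Let $m_i$ be the conditional mean of $\xi_i$. In the null case $m_i=x_i$. In the planted case, (4.1) gives
$$m_{ig}=\alpha(x_i,s_{(i)})+\lambda(x_i,s_{(i)})'\phi_g(s_{t_{ig}}),\qquad s_{(i)}=(s_{t_{i1}},\dots,s_{t_{ik}}).$$

For a small constant $\delta$, both cases are therefore mixtures of members of $\mathcal P_{NT}$. The null case has $\beta=(\delta,0,\dots,0)'$ and no effects. The planted case has $\beta=0$, $\gamma_t=0$, factors $f_t=\phi_g(s_t)$ for $t$ in block $g$, and student effects $\delta\alpha$ and $\delta\lambda$.

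If the limit superior in the theorem were zero, comparing $\tilde\beta_1$ with $\delta/2$ would distinguish the two cases in polynomial time with vanishing errors. This contradicts Assumption 6.

*Step 3: normal errors.* Let $\varphi$ be the standard normal density on $\mathbb R^k$. Instead of setting $y_i=\delta\xi_i$, draw $y_i$ from the density
$$\varphi(y)\big[1+\delta_N\,\xi_i'y\;\mathbb I\{|y|\le\log N\}\big].$$
For large $N$ the bracket lies in $[1/2,3/2]$, so rejection sampling is efficient. Given $s$, the pattern and the regressors, the $y_i$ are independent and have this density with $m_i$ in place of $\xi_i$. The squared Hellinger distance of this law from $\mathcal N(\delta_Nm_i,\mathbb I)$ is at most
$$2\int\Big(e^{\delta_Nm_i'y-\delta_N^2|m_i|^2/2}-1-\delta_Nm_i'y\,\mathbb I\{|y|\le\log N\}\Big)^2\varphi(y)\,dy=O(\delta_N^4)+o(1/N).$$
Since $N\delta_N^4\to0$, the whole panel is within $o(1)$ in total variation of the panel with the same slopes and effects, scaled by $\delta_N$, and i.i.d. standard normal errors. The argument of Step 2 applies. ∎

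## References

Abascal, J., V. Guruswami, and P. K. Kothari (2021): "Strongly refuting all semi-random Boolean CSPs," *Proceedings of SODA*.

Ahn, S. C., Y. H. Lee, and P. Schmidt (2013): "Panel data models with multiple time-varying individual effects," *Journal of Econometrics*, 174(1), 1–14.

Alekhnovich, M. (2003): "More on average case vs approximation complexity," *Proceedings of FOCS*.

Armstrong, T. B., M. Weidner, and A. Zeleneev (2022): "Robust estimation and inference in panels with interactive fixed effects," arXiv:2210.06639.

Athey, S., M. Bayati, N. Doudchenko, G. Imbens, and K. Khosravi (2021): "Matrix completion methods for causal panel data models," *Journal of the American Statistical Association*, 116, 1716–1730.

Bai, J. (2009): "Panel data models with interactive fixed effects," *Econometrica*, 77(4), 1229–1279.

Bangachev, K., G. Bresler, S. Tiegel, and V. Vaikuntanathan (2024): "Near-optimal time-sparsity trade-offs for solving noisy linear equations," arXiv:2411.12512.

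Barak, B., and A. Moitra (2016): "Noisy tensor completion via the sum-of-squares hierarchy," *Proceedings of COLT*.

Blum, A., A. Kalai, and H. Wasserman (2003): "Noise-tolerant learning, the parity problem, and the statistical query model," *Journal of the ACM*, 50(4), 506–519.

Bonhomme, S., T. Lamadon, and E. Manresa (2019): "A distributional framework for matched employer employee data," *Econometrica*, 87(3), 699–739.

Cao, S., P. Liang, and G. Valiant (2023): "One-sided matrix completion from two observations per row," arXiv:2306.04049.

Chawin, D., and I. Haviv (2025): "New hardness results for low-rank matrix completion," arXiv:2506.18440.

Crippa, F. (2026): "Complementarities in sparse two-sided interaction models," arXiv:2510.22884.

Dao, Q., Y. Ishai, A. Jain, and H. Lin (2023): "Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN," *Proceedings of CRYPTO*.

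Feige, U. (2002): "Relations between average case complexity and approximation complexity," *Proceedings of STOC*.

Feldman, V., W. Perkins, and S. Vempala (2015): "On the complexity of random satisfiability problems with planted solutions," *Proceedings of STOC*.

Hardt, M., R. Meka, P. Raghavendra, and B. Weitz (2014): "Computational limits for matrix completion," arXiv:1402.2331.

Holtz-Eakin, D., W. Newey, and H. S. Rosen (1988): "Estimating vector autoregressions with panel data," *Econometrica*, 56(6), 1371–1395.

Hsieh, J.-T., P. K. Kothari, and S. Mohanty (2023): "A simple and sharper proof of the hypergraph Moore bound," *Proceedings of SODA*.

Jochmans, K., and M. Weidner (2019): "Fixed-effect regressions on network data," *Econometrica*, 87(5), 1543–1560.

Lei, L., and B. Ross (2023): "Estimating counterfactual matrix means with short panel data," arXiv:2312.07520.

Maurer, A. (2016): "A vector-contraction inequality for Rademacher complexities," *Proceedings of ALT*.

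Moon, H. R., and M. Weidner (2016): "Nuclear norm penalized estimation of interactive fixed effect models," manuscript, January 28.

Moon, H. R., and M. Weidner (2026): "Nuclear norm regularized estimation of panel regression models," arXiv:1810.10987, February 2026 version.

Srebro, N., and A. Shraibman (2005): "Rank, trace-norm and max-norm," *Proceedings of COLT*.

Tropp, J. A. (2015): "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, 8, 1–230.

Zeleneev, A., and W. Zhang (2025): "Tractable estimation of nonlinear panels with interactive fixed effects," arXiv:2511.15427.

Zinkevich, M. (2003): "Online convex programming and generalized infinitesimal gradient ascent," *Proceedings of ICML*.
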